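\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title[Slowly varying nonexpansive mappings in Banach spaces]{Slowly varying nonexpansive mappings in Banach spaces: sharp adiabatic rates under an error bound, and uniform smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real Banach space of dimension at least two with modulus of smoothness $\rho_X$, and let $T_t:X\to X$, $0\le t\le 1$, be nonexpansive. We study how well the iteration $x_{k+1}=T_{k/N}x_k$, started at a fixed point of $T_0$, follows the moving fixed points. Suppose that $T_t$ is Lipschitz in $t$, that it has a unique fixed point with a uniform linear error bound, and that this point moves with a velocity of bounded variation. We prove that the worst-case error has exact order $\rho_X(\delta)/\delta$, where $N\rho_X(\delta)^2=\delta$. This order is $N^{-1/3}$ in Hilbert spaces, whereas affine mappings have error $O(N^{-1})$, and it tends to zero if and only if $X$ is uniformly smooth. For Halpern's iteration with a constant parameter and a common fixed point satisfying the same error bound, we find the exact order of the worst-case error in terms of the parameter and the deviation between consecutive mappings. Finally, we drop uniqueness and the error bound. If $X$ is uniformly smooth, $T_t$ is pointwise continuous in $t$ and the fixed point sets move absolutely continuously, then the iterates converge to a Banach space version of Moreau's sweeping process. This conclusion fails in every space that is not smooth.
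\end{abstract}

\maketitle

\section{Introduction}

In what follows, $X$ is a real Banach space of dimension at least two and $C\subset X$ is nonempty, closed and convex. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$, and $\Fix(T)$ is its fixed point set. The deviation of two mappings on a bounded set $B\subset C$ is
\begin{equation*}
\D_B(T,T')=\sup\{\|Tx-T'x\|:x\in B\}.
\end{equation*}
For $0<g\le 1$, we say that $T$ has an \emph{error bound with constant $g$} at $u\in\Fix(T)$ if
\begin{equation}\label{gap}
\|x-Tx\|\ge g\|x-u\|,\quad\forall x\in C.
\end{equation}
This is a nonlinear form of a spectral gap at $1$. It makes the fixed point unique, but it does not make the iterates converge, as $T=-I$ shows. The modulus of smoothness of $X$ is
\begin{equation*}
\rho_X(\delta)=\sup\Big\{\tfrac12\big(\|x+\delta y\|+\|x-\delta y\|\big)-1:\|x\|=\|y\|=1\Big\},
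\end{equation*}
and $X$ is uniformly smooth if $\rho_X(\delta)/\delta\to0$ as $\delta\to0$.

In 2007, Aoyama et al. \cite{AKTT} studied Halpern's method \cite{Hal} with a mapping that changes at each step:
\begin{equation}\label{halpern}
x_{n+1}=\alpha_nw+(1-\alpha_n)T_nx_n.
\end{equation}
Their strong convergence theorem assumes that $\sum_n\D_B(T_n,T_{n+1})<\infty$. Wong et al. \cite{WSY} and Sahu et al. \cite{SKS} treated related methods for nearly nonexpansive sequences. In 2014, Karahan and \"Ozdemir \cite{KO} considered the hierarchical fixed point problem in a Hilbert space and the iteration
\begin{equation*}
\begin{cases}
y_n=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\
x_{n+1}=P_C[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T_ny_n].
\end{cases}
\end{equation*}
Among their hypotheses are the existence of a common fixed point and the ratio condition
\begin{equation}\label{ratio}
\D_B(T_n,T_{n+1})/\alpha_n\to0 .
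\end{equation}
For mappings with additional dissipation there are other approaches; see Aoyama and Toyoda \cite{AT} for strongly nonexpansive sequences and Simonetto \cite{Sim} for time-varying averaged mappings.

Conditions such as (\ref{ratio}) raise a basic question: how large an error can be caused by changing a nonexpansive mapping while it is being iterated? Its simplest form concerns the process
\begin{equation}\label{adia}
x_0\in\Fix(T_0),\qquad x_{k+1}=T_{k/N}x_k,\quad 0\le k<N,
\end{equation}
in which the fixed points are allowed to move.

For linear operators, this is the subject of adiabatic theory. In 1950, Kato \cite{Kato} showed that a slowly driven unitary evolution follows an isolated eigenspace. In the presence of such a gap the error is of first order in the speed; a discrete version is given in \cite{DKS}. In 1999, Avron and Elgart \cite{AE} proved convergence without a gap. Avron et al. \cite{AFGG} extended both results to linear contraction semigroups on Banach spaces, and Schmid \cite{Sch} weakened their assumptions. Smoothness of the norm plays no role in these theorems. Nonlinear adiabatic theorems are known for equations with a differentiable structure, such as the Gross--Pitaevskii equation \cite{BS}.

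If $T_t$ is the metric projection onto a moving convex set in a Hilbert space, then (\ref{adia}) is the catching-up algorithm. In 1977, Moreau \cite{Mor} proved its convergence to the sweeping process. Garrido and Vilches \cite{GV} recently allowed approximate projections whose tolerance in squared distance is $o(N^{-2})$.

In this paper, we treat general nonexpansive mappings and show that the geometry of the norm then decides the answer. For $\varepsilon>0$, let $\delta_\varepsilon$ be the positive root of $\rho_X(\delta)^2=\varepsilon\delta$, and put
\begin{equation}\label{E}
\E_X(\varepsilon)=\frac{\rho_X(\delta_\varepsilon)}{\delta_\varepsilon}=\sqrt{\frac{\varepsilon}{\delta_\varepsilon}} .
\end{equation}
Our first two theorems concern mappings of the whole space that satisfy (\ref{gap}), and they hold in every $X$.

Theorem \ref{main} assumes that $T_t$ is Lipschitz in $t$ and that the fixed point has a velocity of bounded variation. It shows that the worst-case error of (\ref{adia}) has exact order $\E_X(1/N)$, with constants independent of $X$. The order is $N^{-1/3}$ in Hilbert spaces and $N^{-(p-1)/(2p-1)}$ in $L^p$ for $1<p\le2$.

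Theorem \ref{anch} treats (\ref{halpern}) with a common fixed point, a constant parameter $\alpha$ and deviations at most $\varepsilon$. The worst-case asymptotic error has exact order
\begin{equation*}
\alpha+\min\{\varepsilon/\alpha,\ \E_X(\varepsilon)\}.
\end{equation*}
In this setting, therefore, the ratio condition is needed exactly when $X$ is not uniformly smooth.

Theorem \ref{sweep} needs neither uniqueness nor an error bound, and gives no rate. In a uniformly smooth space it identifies the limit of (\ref{adia}) for pointwise continuous families whose fixed point sets move absolutely continuously. It also covers a viscosity term and a continuous-time version. Theorem \ref{nonsmooth} shows that the convergence of (\ref{adia}) can fail in every space that is not smooth.

\section{Preliminaries}

A \emph{norming functional} of $y\neq0$ is an element $j\in X^*$ with $\|j\|=1$ and $j(y)=\|y\|$. The space is smooth if every $y\ne0$ has only one. In that case the duality mapping is given by $Jy=\|y\|j$ and $J0=0$, and
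\begin{equation}\label{sub}
\|x\|^2\le\|y\|^2+2\langle x-y,Jx\rangle,\quad\forall x,y\in X.
\end{equation}
An operator $A\subset X\times X$ on a smooth space is accretive if $\langle a-b,J(x-y)\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is $m$-accretive if in addition $I+A$ is onto.

If $X$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets and $X$ is reflexive. In particular, absolutely continuous curves in $X$ are the integrals of their derivatives.

\begin{lemma}\label{modulus}
\cite{Lin}, \cite[Section 1.e]{LT} The function $\rho_X$ is continuous, $\rho_X(\delta)/\delta$ is nondecreasing, and $\sqrt{1+\delta^2}-1\le\rho_X(\delta)\le\delta$. The lower bound is an equality in Hilbert spaces. In $L^p$, $1<p<\infty$, the modulus has order $\delta^{\min\{p,2\}}$ as $\delta\to0$.
\end{lemma}

Thus $\rho_X(\delta)^2/\delta$ increases strictly from $0$ to $\infty$, and (\ref{E}) is well defined. Since $4\rho_X(1/4)^2>1/300$, we have
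\begin{equation}\label{Ebounds}
\delta_\varepsilon\le\tfrac14\quad\text{and}\quad 2\sqrt\varepsilon\le\E_X(\varepsilon)\le1\qquad\text{for }0<\varepsilon\le\tfrac1{300}.
\end{equation}

\begin{lemma}\label{reich}
\cite{Rei} Let $X$ be uniformly smooth and let $T:C\to C$ be nonexpansive with $\Fix(T)\ne\emptyset$. For $w\in C$, the solution of $z_s=sw+(1-s)Tz_s$ converges strongly to a point $Qw$ as $s\downarrow0$. The mapping $Q$ is a nonexpansive retraction of $C$ onto $\Fix(T)$, and
\begin{equation}\label{sunny}
\langle w-Qw,J(q-Qw)\rangle\le0,\quad\forall w\in C,\ q\in\Fix(T).
\end{equation}
\end{lemma}

For $0<g\le1$, let $\mathcal N_g$ be the class of nonexpansive mappings $U:X\to X$ such that $U0=0$ and $\|x-Ux\|\ge g\|x\|$ for all $x$. The next two lemmas are elementary.

\begin{lemma}\label{taylor}
Let $r,\delta>0$, $\|y\|\ge r$ and $\|z\|\le\delta r$. If $j$ is a norming functional of $y$, then
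\begin{equation*}
\|y-z\|\le\|y\|-j(z)+2r\rho_X(\delta).
\end{equation*}
\end{lemma}

\begin{proof}
We have $\|y-z\|+\|y+z\|\le2\|y\|+2\|y\|\rho_X(\|z\|/\|y\|)$. By Lemma \ref{modulus}, the last term is at most $2\|z\|\rho_X(\delta)/\delta\le 2r\rho_X(\delta)$. Now use $\|y+z\|\ge\|y\|+j(z)$.
\end{proof}

\begin{lemma}\label{solve}
Let $U\in\mathcal N_g$, $v\in X$ and $\eta>0$. There is $z\in X$ with $\|z\|\le2\|v\|/g$ and $\|z-Uz-v\|\le\eta$.
\end{lemma}

\begin{proof}
For $\tau>0$, the contraction principle gives $z$ with $(1+\tau)z=Uz+v$. Then $\tau\|z\|\le\|v\|$, and so $g\|z\|\le\|z-Uz\|\le2\|v\|$. Hence $\|z-Uz-v\|=\tau\|z\|\le2\tau\|v\|/g$, which is at most $\eta$ for small $\tau$.
\end{proof}

The following estimate gives both of our upper bounds. One would like to compare the orbit with solutions of $z-U_kz=v_k$, but the error bound does not say that these solutions vary slowly with $k$. We therefore solve the equation only in the mean, with respect to a probability measure, and keep the barycenter of the measure almost at rest. The mixing step in Step 1 is the device behind Robinson's stability theorem for convex multifunctions \cite{Rob}.

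\begin{lemma}\label{key}
Let $h,r,\delta>0$ and $\varepsilon\ge0$, with $\delta r\ge8h/g$. Let $U_0,\dots,U_{m-1}\in\mathcal N_g$ satisfy $\|U_{k+1}z-U_kz\|\le\varepsilon$ whenever $\|z\|\le\delta r$. Suppose that
\begin{equation*}
y_{k+1}=U_ky_k+d_k,\quad\|d_k\|\le h\quad(0\le k<m),\qquad\|y_k\|\ge r\quad(0\le k\le m).
\end{equation*}
Then
\begin{multline}\label{keyineq}
\|y_m\|-\|y_0\|+\frac12\sum_{k=0}^{m-1}\big(\|y_k\|-\|U_ky_k\|\big)\\
\le\frac8g\Big(h+\sum_{k=0}^{m-2}\|d_{k+1}-d_k\|\Big)+\frac{8mh}{g}\Big(\frac{\rho_X(\delta)}{\delta}+\frac{4\varepsilon}{g\delta r}\Big).
\end{multline}
\end{lemma}

\begin{proof}
Let $Z$ be the closed ball of radius $\delta r$ about $0$. Put
\begin{equation*}
s=g\delta r/4,\qquad\lambda=h/s\le\tfrac12,\qquad v_k=d_k/\lambda,
\end{equation*}
so that $\|v_k\|\le s$. Fix $\eta>0$. By Lemma \ref{solve}, each vector of norm at most $2s$ is within $\eta$ of a point of $(I-U_k)(Z)$.

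\textbf{Step 1.} We construct finitely supported probability measures $\mu_k$ on $Z$, with barycenters $\bar z_k$, such that
\begin{gather}
\Big\|\int(z-U_kz)\,d\mu_k(z)-v_k\Big\|\le\eta,\label{mean}\\
\|\bar z_{k+1}-\bar z_k\|\le\frac8g\big(\eta+\varepsilon+\|v_{k+1}-v_k\|\big).\label{bary}
\end{gather}
For $\mu_0$ we take a suitable point mass. Given $\mu_k$, put
\begin{equation*}
\Delta=\int(z-U_{k+1}z)\,d\mu_k(z)-v_{k+1}.
\end{equation*}
Then $\|\Delta\|\le\eta+\varepsilon+\|v_{k+1}-v_k\|$. If $\Delta=0$, let $\mu_{k+1}=\mu_k$. Otherwise choose $z'\in Z$ such that $z'-U_{k+1}z'$ is within $\eta$ of $v_{k+1}-s\Delta/\|\Delta\|$. Let $\mu_{k+1}$ be the sum of $(1-\kappa)\mu_k$ and a mass $\kappa$ at $z'$, where $\kappa=\|\Delta\|/(\|\Delta\|+s)$.

Since $(1-\kappa)\Delta=\kappa s\Delta/\|\Delta\|$, inequality (\ref{mean}) holds for $k+1$. The barycenter moves by at most $2\delta r\kappa\le2\delta r\|\Delta\|/s=8\|\Delta\|/g$. This is (\ref{bary}).

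\textbf{Step 2.} Let $j_k$ be a norming functional of $y_k$, and put
\begin{equation*}
\ell_k=\|y_k\|-j_{k+1}(U_ky_k)\ge\|y_k\|-\|U_ky_k\|\ge0 .
\end{equation*}
Then
\begin{equation}\label{incr}
\|y_{k+1}\|-\|y_k\|=j_{k+1}(d_k)-\ell_k .
\end{equation}
For $z\in Z$, nonexpansiveness and Lemma \ref{taylor} give
\begin{equation*}
j_{k+1}(U_ky_k-U_kz)\le\|y_k-z\|\le\|y_k\|-j_k(z)+2r\rho_X(\delta),
\end{equation*}
that is,
\begin{equation*}
j_{k+1}(z-U_kz)\le\ell_k+2r\rho_X(\delta)+(j_{k+1}-j_k)(z).
\end{equation*}
We integrate this against $\mu_k$ and multiply by $\lambda$. By (\ref{mean}) and (\ref{incr}),
\begin{equation*}
\|y_{k+1}\|-\|y_k\|+(1-\lambda)\ell_k\le\lambda\eta+2\lambda r\rho_X(\delta)+\lambda(j_{k+1}-j_k)(\bar z_k).
\end{equation*}

\textbf{Step 3.} We sum over $k$. Summation by parts gives
\begin{equation*}
\sum_{k=0}^{m-1}(j_{k+1}-j_k)(\bar z_k)\le2\delta r+\sum_{k=0}^{m-2}\|\bar z_{k+1}-\bar z_k\|.
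\end{equation*}
Insert (\ref{bary}), use $\lambda=4h/(g\delta r)\le1/2$ and $\lambda v_k=d_k$, and let $\eta\to0$. The result is (\ref{keyineq}).
\end{proof}

The remaining lemmas provide the examples for the lower bounds.

\begin{lemma}\label{geom}
Let $0<\delta\le1/4$ and $0<\theta\le\rho_X(\delta)/(8\delta)$. There are unit vectors $a,b,\xi$ and norming functionals $a^*$ of $a$ and $b^*$ of $b$ such that
\begin{equation*}
a^*(\xi)=\theta,\qquad b^*(\xi)=-\theta,\qquad\min\{a^*(b),b^*(a)\}\ge1-16\delta\theta\ge0 .
\end{equation*}
\end{lemma}

\begin{proof}
Choose unit vectors $x,y$ for which the numbers $n_\pm=\|x\pm\delta y\|$ satisfy $n_++n_--2\ge\rho_X(\delta)$. Put $a_0=(x+\delta y)/n_+$ and $b_0=(x-\delta y)/n_-$, and take norming functionals $a_0^*$ and $b_0^*$. Since $a_0^*(x-\delta y)=2a_0^*(x)-n_+\le2-n_+$, we have
\begin{equation*}
1-a_0^*(b_0)\ge\frac{n_++n_--2}{n_-}\ge\frac{\rho_X(\delta)}2 .
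\end{equation*}
The same bound holds for $1-b_0^*(a_0)$. Both $a_0$ and $b_0$ are within $2\delta$ of $x$, so $d=\|a_0-b_0\|$ lies in $(0,4\delta]$. With $\xi=(a_0-b_0)/d$ we obtain $a_0^*(\xi)\ge\theta$ and $b_0^*(\xi)\le-\theta$.

The convex function $\phi(t)=\|b_0+t\xi\|$ satisfies $\phi\ge1-d/2\ge1/2$ on $[0,d]$. Its subgradients at $t\in[0,d]$ are the numbers $j(\xi)$, where $j$ is a norming functional of $b_0+t\xi$. It has a subgradient at most $-\theta$ at $0$ and one at least $\theta$ at $d$. Hence there are $0\le t_-\le t_+\le d$ with $\pm\theta\in\partial\phi(t_\pm)$. Put
\begin{equation*}
a=\frac{b_0+t_+\xi}{\phi(t_+)},\qquad b=\frac{b_0+t_-\xi}{\phi(t_-)},
\end{equation*}
and choose norming functionals with $a^*(\xi)=\theta$ and $b^*(\xi)=-\theta$. By convexity, $|\phi(t_+)-\phi(t_-)|\le\theta(t_+-t_-)$. Therefore
\begin{equation*}
\phi(t_+)\big(1-b^*(a)\big)=\phi(t_+)-\phi(t_-)+\theta(t_+-t_-)\le2\theta d\le8\delta\theta .
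\end{equation*}
The estimate of $1-a^*(b)$ is symmetric. Finally, $16\delta\theta\le2\rho_X(\delta)\le1/2$.
\end{proof}

Let $a,b$ be unit vectors with norming functionals $a^*,b^*$ such that $a^*(b)\ge0$ and $b^*(a)\ge0$. Put $f=(a^*+b^*)/2$ and $e=(a^*-b^*)/2$. For a $1$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$, define
\begin{equation}\label{Upsi}
U_\psi x=\Gamma\big(f(x)+\psi(e(x))\big),\qquad
\Gamma(s)=\begin{cases}-sb,&s\ge0,\\-sa,&s\le0.\end{cases}
\end{equation}

\begin{lemma}\label{maps}
We have $U_\psi\in\mathcal N_{1/2}$, and $\|U_\psi x-U_{\tilde\psi}x\|\le\sup|\psi-\tilde\psi|$ for all $x\in X$.
\end{lemma}

\begin{proof}
The curve $\Gamma$ is $1$-Lipschitz, and $|f(x)|+|e(x)|=\max\{|a^*(x)|,|b^*(x)|\}\le\|x\|$. This proves nonexpansiveness and the last assertion. Clearly $U_\psi0=0$.

Fix $x$ and put $s=f(x)+\psi(e(x))$. Since $|\psi(e(x))|\le|e(x)|$, we have $s=l(x)$ for a convex combination $l$ of $a^*$ and $b^*$. As $l(a)\ge0$ and $l(b)\ge0$,
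\begin{equation*}
\|x-U_\psi x\|\ge|l(x-U_\psi x)|\ge|s|=\|U_\psi x\|.
\end{equation*}
Hence $\|x\|\le2\|x-U_\psi x\|$.
\end{proof}

We write $[s]_\eta=\max\{-\eta,\min\{s,\eta\}\}$.

\begin{lemma}\label{orbit}
Take $\delta,\theta,a,b,\xi,a^*,b^*$ as in Lemma \ref{geom}. Let $0\le\beta\le1$, $h>0$, $\eta\ge8\delta\theta^2+h\theta$ and $\psi_k(s)=(-1)^k[s]_\eta$. Define
\begin{equation*}
y_0=0,\quad y_{k+1}=\beta U_{\psi_k}y_k+h\xi,\qquad r_1=0,\quad r_{k+1}=\beta(r_k+h\theta).
\end{equation*}
If $n\ge1$ and $r_k\le\theta$ for $1\le k<n$, then $\|y_n\|\ge r_n+h\theta$.
\end{lemma}

\begin{proof}
We claim that, for $1\le k\le n$,
\begin{equation*}
y_k=r_ka+h\xi\ \text{ if $k$ is even},\qquad y_k=-r_kb+h\xi\ \text{ if $k$ is odd}.
\end{equation*}
This holds for $k=1$. Assume it for some $k<n$. Since $|e(a)|,|e(b)|\le8\delta\theta$ and $e(\xi)=\theta$, we have $|e(y_k)|\le\eta$. The argument of $\Gamma$ in (\ref{Upsi}) is therefore $a^*(y_k)=r_k+h\theta$ for even $k$, and $b^*(y_k)=-(r_k+h\theta)$ for odd $k$. This gives the claim for $k+1$. Applying $a^*$ or $b^*$ to $y_n$ finishes the proof.
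\end{proof}

\section{Main Results}

We begin with the sharp rate for the process (\ref{adia}).

\begin{theorem}\label{main}
Let $X$ be a real Banach space of dimension at least two, $L>0$, $0<g\le1$ and $N\ge300$. Consider families of nonexpansive mappings $T_t:X\to X$, $0\le t\le1$, with the following properties:
\begin{itemize}
\item[(C1)] $T_t$ has a fixed point $u(t)$, and $\|x-T_tx\|\ge g\|x-u(t)\|$ for all $x\in X$;
\item[(C2)] $u(t)=u(0)+\int_0^tu'(s)\,ds$, where the supremum norm and the total variation of $u'$ are at most $L$;
\item[(C3)] $\D_B(T_s,T_t)\le L|t-s|$, where $B$ is the closed ball of radius $2L$ about $u(0)$.
\end{itemize}
Let $\{x_k\}$ be generated by (\ref{adia}).

\textup{(a)} For every such family,
\begin{equation*}
\max_{0\le k\le N}\|x_k-u(k/N)\|\le\frac{30L}{g}\,\E_X(1/N).
\end{equation*}

\textup{(b)} For $L=6$ and $g=1/2$ there is such a family, depending on $N$, for which $u$ is affine and
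\begin{equation*}
\|x_N-u(1)\|\ge\tfrac18\,\E_X(1/N).
\end{equation*}
\end{theorem}

\begin{proof}
Write $t_k=k/N$, $\delta=\delta_{1/N}$ and $\E=\E_X(1/N)$. Thus $\rho_X(\delta)/\delta=\E$ and $\delta\E^2=1/N$. The proof has three steps.

\textbf{Step 1.} We pass to coordinates centered at the fixed point. Put $h=L/N$ and
\begin{equation*}
y_k=x_k-u(t_k),\qquad d_k=u(t_k)-u(t_{k+1}),\qquad U_kz=T_{t_k}(u(t_k)+z)-u(t_k).
\end{equation*}
Then $U_k\in\mathcal N_g$, $y_0=0$, $y_{k+1}=U_ky_k+d_k$ and $\|d_k\|\le h$. In particular, $\|y_{k+1}\|\le\|y_k\|+h$ and $\|y_k\|\le L$. By (C2),
\begin{equation*}
\sum_{k=0}^{N-2}\|d_{k+1}-d_k\|\le\int_0^{1/N}\sum_{k=0}^{N-2}\|u'(t_{k+1}+s)-u'(t_k+s)\|\,ds\le h .
\end{equation*}
If $\|z\|\le L$, then $u(t_k)+z\in B$. For such $z$, condition (C3) gives
\begin{equation*}
\|U_{k+1}z-U_kz\|\le h+2\|d_k\|\le3h .
\end{equation*}

\textbf{Step 2.} We prove (a). Put $r=8L\E/g$. There is nothing to prove if $r\ge L$, so assume $r<L$. By (\ref{Ebounds}),
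\begin{equation*}
\frac{8h}g\le\frac{8h}{g\E}=\delta r\le L .
\end{equation*}
Suppose that $\|y_n\|\ge r$. Let $n_0$ be the least index such that $\|y_k\|\ge r$ for all $n_0\le k\le n$. Then $n_0\ge1$ and $\|y_{n_0}\|\le r+h$. We apply Lemma \ref{key} to $y_{n_0},\dots,y_n$ with $\varepsilon=3h$. Here $mh\le L$ and $4\varepsilon/(g\delta r)=3\E/2$. Hence
\begin{equation*}
\|y_n\|\le r+h+\frac{16h}g+\frac{20L\E}{g}\le\frac Lg\Big(28\E+\frac{17}N\Big).
\end{equation*}
Since $17/N\le2/\sqrt N\le\E$, this proves (a).

\textbf{Step 3.} We prove (b). Apply Lemma \ref{geom} with $\theta=\E/8$, and define
\begin{equation*}
\psi_t(s)=\cos(\pi Nt)\,[s]_{1/N},\qquad T_tx=U_{\psi_t}(x+t\xi)-t\xi .
\end{equation*}
By Lemma \ref{maps}, $T_t$ is nonexpansive, (C1) holds with $u(t)=-t\xi$ and $g=1/2$, and $\|T_sx-T_tx\|\le(2+\pi)|t-s|$ for all $x$. Thus (C2) and (C3) hold with $L=6$.

The sequence $y_k=x_k+t_k\xi$ is the one in Lemma \ref{orbit}, taken with $\beta=1$ and $h=\eta=1/N$. The hypotheses of that lemma hold, because $8\delta\theta^2+\theta/N\le1/(4N)$ and $r_k=(k-1)\theta/N$. We obtain $\|y_N\|\ge\theta$, as required.
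\end{proof}

Next we determine the role of the ratio (\ref{ratio}).

\begin{theorem}\label{anch}
Let $X$ be a real Banach space of dimension at least two, $0<\alpha\le1$, $0<\varepsilon\le1/300$ and $0<g\le1$. Let $T_n:X\to X$, $n\ge0$, be nonexpansive mappings with a common fixed point $x^*$, and let $B$ be the closed unit ball about $x^*$. Assume that
\begin{equation*}
\|x-T_nx\|\ge g\|x-x^*\|\quad\text{and}\quad\D_B(T_n,T_{n+1})\le\varepsilon,\qquad\forall x\in X,\ n\ge0 .
\end{equation*}
For $w,x_0\in B$, let $x_{n+1}=\alpha w+(1-\alpha)T_nx_n$. Put
\begin{equation*}
R=\alpha+\min\{\varepsilon/\alpha,\ \E_X(\varepsilon)\}.
\end{equation*}

\textup{(a)} We always have $\limsup_{n\to\infty}\|x_n-x^*\|\le40R/g$.

\textup{(b)} For $g=1/2$ there are such data with $\liminf_{n\to\infty}\|x_n-x^*\|\ge R/9$.
\end{theorem}

\begin{proof}
We may take $x^*=0$. Write $\delta=\delta_\varepsilon$ and $\E=\E_X(\varepsilon)$. All iterates lie in $B$, and $\|x_{n+1}\|\le\|x_n\|+\alpha$.

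\textbf{Step 1.} Suppose that $\varepsilon/\alpha\le\E$. Here the usual argument, as in \cite{KO}, is sufficient. From
\begin{equation*}
\|x_{n+1}-x_n\|\le(1-\alpha)\big(\|x_n-x_{n-1}\|+\varepsilon\big)
\end{equation*}
we get $\limsup_n\|x_{n+1}-x_n\|\le\varepsilon/\alpha$. Since $g\|x_n\|\le\|x_n-T_nx_n\|\le\|x_n-x_{n+1}\|+2\alpha$, assertion (a) follows in this case.

\textbf{Step 2.} Suppose that $\varepsilon/\alpha>\E$, that is, $\alpha<\delta\E$. Put $r=40\E/g$. We may assume that $r<1$, and then $16\alpha/g\le\delta r\le1$. The mappings $U_n=(1-\alpha)T_n$ satisfy
\begin{equation*}
\|x-U_nx\|\ge\max\{\alpha,g-\alpha\}\|x\|,\qquad\|x\|-\|U_nx\|\ge\alpha\|x\|.
\end{equation*}
In particular, they belong to $\mathcal N_{g/2}$. If $\|x_k\|\ge r$ for $n\le k\le n+m$, then Lemma \ref{key} with $d_k=\alpha w$ and $h=\alpha$ gives
\begin{equation*}
\|x_{n+m}\|-\|x_n\|\le\frac{16\alpha}g+\frac{16m\alpha}{g}\Big(\E+\frac\E5\Big)-\frac{m\alpha r}2=\frac{16\alpha}g-\frac{4m\alpha\E}{5g}.
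\end{equation*}
This cannot hold for all $m$, so some iterate has norm less than $r$. Every later block of iterates with norm at least $r$ starts at a norm of at most $r+\alpha$. By the last inequality, all norms in such a block are at most $r+17\alpha/g$. This completes the proof of (a).

\textbf{Step 3.} We prove (b). Put $\theta=\frac18\min\{\varepsilon/\alpha,\E\}$. Use Lemma \ref{orbit} with $\beta=1-\alpha$, $h=\alpha$ and $\eta=\varepsilon/2$, which is allowed because $8\delta\theta^2+\alpha\theta\le\varepsilon/4$. Take $T_n=U_{\psi_n}$, $w=\xi$ and $x_0=0$. By Lemma \ref{maps}, these data satisfy the hypotheses. The numbers $r_n$ increase to $(1-\alpha)\theta$, so $\liminf_n\|x_n\|\ge\theta$.

On the other hand, $T_n=0$ and $\|w\|=1$ give $\|x_n\|=\alpha$ for $n\ge1$. Since $\max\{\alpha,\theta\}\ge R/9$, one of the two examples proves (b).
\end{proof}

We now allow many fixed points and assume no error bound. The limit is selected by the variational inequality (\ref{VI}) below. For $\sigma=0$ in a Hilbert space, it is Moreau's sweeping process. Step 3 of the proof carries the Banach limit argument of Shioji and Takahashi \cite{ST} over to a space of curves. In Hilbert spaces, the continuous-time statement is close to the penalty method of Lions \cite[Chapter 3]{Lio}.

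\begin{theorem}\label{sweep}
Let $X$ be uniformly smooth, $\sigma\ge0$, and let $S:C\to C$ and $T_t:C\to C$, $0\le t\le1$, be nonexpansive. Suppose that $t\mapsto T_tz$ is continuous for each $z\in C$. Suppose also that the sets $K(t)=\Fix(T_t)$ are nonempty and that, for an integrable function $v\ge0$,
\begin{equation}\label{AC}
\dist(x,K(t))\le(1+\|x\|)\int_s^tv,\qquad\forall s\le t,\ x\in K(s).
\end{equation}
Let $x_0\in K(0)$.

\textup{(a)} There is a unique absolutely continuous curve $u$ such that $u(0)=x_0$, $u(t)\in K(t)$ for all $t$, and for almost every $t$,
\begin{equation}\label{VI}
\big\langle u'(t)+\sigma(I-S)u(t),\,J(q-u(t))\big\rangle\ge0,\quad\forall q\in K(t).
\end{equation}

\textup{(b)} For $N>\sigma$, let
\begin{equation*}
x_{k+1}=\frac\sigma N Sx_k+\Big(1-\frac\sigma N\Big)T_{k/N}x_k,\quad0\le k<N.
\end{equation*}
Then $\max_k\|x_k-u(k/N)\|\to0$ as $N\to\infty$.

\textup{(c)} Let $C=X$, $\sigma=0$ and $T_t=(I+A(t))^{-1}$, where each $A(t)$ is $m$-accretive. Assume that $t\mapsto T_tz$ is absolutely continuous for each $z$. If $x^\varepsilon$ are absolutely continuous curves with $x^\varepsilon(0)=x_0$ and $0\in\varepsilon(x^\varepsilon)'(t)+A(t)x^\varepsilon(t)$ almost everywhere, then $x^\varepsilon\to u$ uniformly as $\varepsilon\downarrow0$.
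\end{theorem}

\begin{proof}
The mapping $G=\sigma(I-S)$ is Lipschitz and accretive. Let $Q_t$ be the retraction that Lemma \ref{reich} associates with $T_t$. Write $h=1/N$, $t_k=kh$ and $I_k=(t_k,t_{k+1}]$. The proof has five steps.

\textbf{Step 1.} We construct $u$. Put $p_0=x_0$ and $p_{k+1}=Q_{t_{k+1}}(p_k-hGp_k)$; the argument of $Q_{t_{k+1}}$ lies in $C$ by convexity. A nonexpansive retraction moves a point by at most twice its distance from the range. Hence
\begin{equation*}
\|p_{k+1}-p_k\|\le h\|Gp_k\|+2(1+\|p_k\|)\int_{I_k}v .
\end{equation*}
By the discrete Gronwall inequality, the points $p_k$ are bounded independently of $N$. Thus $\|p_{k+1}-p_k\|\le\int_{I_k}v_1$ for an integrable function $v_1$ that does not depend on $N$.

Let $u_N$ be the piecewise affine interpolation of these points. For $t$ in the interior of $I_k$, (\ref{sunny}) gives
\begin{equation*}
\langle u_N'(t)+Gp_k,J(p_{k+1}-q)\rangle\le0,\quad\forall q\in K(t_{k+1}).
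\end{equation*}
Let $x$ range over a bounded set, and choose $q\in K(t_{k+1})$ almost nearest to $x$. The uniform continuity of $J$ and the Lipschitz continuity of $G$ yield
\begin{multline}\label{approx}
\langle u_N'(t)+Gu_N(t),J(u_N(t)-x)\rangle\\
\le\big(1+\|u_N'(t)\|\big)\,\omega\big(\dist(x,K(t_{k+1}))+\|p_{k+1}-p_k\|\big).
\end{multline}
Here $\omega$ is continuous and nondecreasing, $\omega(0)=0$, and $\omega$ depends on the bounded set but not on $N$ or $t$.

Take $x=u_M(t)$. If $t'\le t$ is the last point of the grid of mesh $1/M$ before $t$, then $u_M(t')\in K(t')$. By (\ref{AC}), the argument of $\omega$ therefore tends to zero uniformly in $t$ as $M,N\to\infty$. Add (\ref{approx}) to the same inequality with $M$ and $N$ exchanged. Since $G$ is accretive,
\begin{equation*}
\frac{d}{dt}\|u_N-u_M\|^2\le o(1)\big(1+\|u_N'\|+\|u_M'\|\big).
\end{equation*}
The derivatives are bounded in $L^1$, so $u_N$ converges uniformly to a curve $u$. This curve satisfies $\|u(t)-u(s)\|\le\int_s^tv_1$. Also $u(t)\in K(t)$, because $\dist(u_N(t),K(t))\to0$ by (\ref{AC}).

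\textbf{Step 2.} We complete the proof of (a). Fix $s<t$ and $q\in K(s)$. Integrate (\ref{approx}) with $x=q$ over $[s,t]$ and let $N\to\infty$. This gives
\begin{multline*}
\tfrac12\|u(t)-q\|^2-\tfrac12\|u(s)-q\|^2+\int_s^t\langle Gu,J(u-q)\rangle\\
\le\omega\Big((1+\|q\|)\int_s^tv\Big)\int_s^t(1+v_1).
\end{multline*}
Suppose that $u$ and the primitive of $v_1$ are differentiable at $s$. This holds outside a null set that does not depend on $q$. Dividing by $t-s$ and letting $t\downarrow s$, we obtain (\ref{VI}) at $s$.

If $\tilde u$ is another solution, we test each inequality with the other curve and add. We get $\frac d{dt}\|u-\tilde u\|^2\le0$, so $u=\tilde u$.

\textbf{Step 3.} Put $\xi=-u'-Gu$. Let $x^N:[0,1]\to X$ be uniformly bounded, strongly measurable curves such that
\begin{equation}\label{fast}
\limsup_{N\to\infty}\int_I\big(\|x^N(t)-T_tz\|^2-\|x^N(t)-z\|^2\big)\,dt\le0
\end{equation}
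for every $z\in C$ and every interval $I\subset[0,1]$. We claim that
\begin{equation}\label{avg}
\limsup_{N\to\infty}\max_{0\le\tau\le1}\int_0^\tau\langle\xi,J(x^N-u)\rangle\,dt\le0 .
\end{equation}
These integrals are equicontinuous in $\tau$, so it suffices to treat a fixed $\tau$. Passing to a subsequence, we may assume that they converge to their upper limit $\ell$. We have to show that $\ell\le0$.

For bounded, strongly measurable $z:[0,\tau]\to C$, define
\begin{equation*}
\Phi(z)=\limsup_{N\to\infty}\int_0^\tau\big(\|x^N-z\|^2-\|x^N-u\|^2\big)\,dt .
\end{equation*}
The functional $\Phi$ is convex, $\Phi(u)=0$, and $\Phi$ is Lipschitz for the $L^1$ norm on uniformly bounded sets. Write $(\mathbf Tz)(t)=T_tz(t)$. By (\ref{fast}), we have $\Phi(\mathbf Tz)\le\Phi(z)$ for step functions $z$. By uniform approximation, the same holds for continuous $z$.

Let $w:[0,\tau]\to C$ be continuous and $0<s<1$. The contraction principle gives a continuous curve $z_s$ with $z_s=sw+(1-s)\mathbf Tz_s$, and $\|z_s(t)-u(t)\|\le\|w(t)-u(t)\|$. By convexity, $\Phi(z_s)\le s\Phi(w)+(1-s)\Phi(z_s)$. Hence $\Phi(z_s)\le\Phi(w)$. Lemma \ref{reich} and dominated convergence now give
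\begin{equation}\label{PhiQ}
\Phi(q)\le\Phi(w),\quad\text{where }q(t)=Q_tw(t).
\end{equation}

For small $\lambda>0$, we apply this to
\begin{equation*}
w_\lambda(t)=\sigma\lambda\,Su(t)+(1-\sigma\lambda)\,u(\max\{t-\lambda,0\})\in C .
\end{equation*}
As $\lambda\downarrow0$, we have $w_\lambda\to u$ uniformly and $\|w_\lambda-u-\lambda\xi\|_{L^1}=o(\lambda)$. Put $q_\lambda(t)=Q_tw_\lambda(t)$. Using first (\ref{sunny}) and then (\ref{VI}), we find almost everywhere
\begin{equation*}
\|q_\lambda-u\|^2\le\langle w_\lambda-u,J(q_\lambda-u)\rangle\le\langle w_\lambda-u-\lambda\xi,J(q_\lambda-u)\rangle .
\end{equation*}
Thus $\|q_\lambda-u\|_{L^1}=o(\lambda)$ and $\Phi(q_\lambda)=o(\lambda)$. On the other hand, (\ref{sub}) and the uniform continuity of $J$ give
\begin{equation*}
\Phi(w_\lambda)\le\limsup_{N\to\infty}2\int_0^\tau\langle u-w_\lambda,J(x^N-w_\lambda)\rangle\,dt=-2\lambda\ell+o(\lambda).
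\end{equation*}
By (\ref{PhiQ}), it follows that $\ell\le0$. This proves (\ref{avg}).

\textbf{Step 4.} We prove (b). Put $y_k=x_k-u(t_k)$ and
\begin{equation*}
d_k=u(t_k)-u(t_{k+1})-hGu(t_k)=\int_{I_k}\xi\,dt+o(h),
\end{equation*}
where the remainder is uniform in $k$. We have
\begin{equation*}
y_{k+1}-d_k=\sigma h\big(Sx_k-Su(t_k)\big)+(1-\sigma h)\big(T_{t_k}x_k-u(t_k)\big),
\end{equation*}
and hence $\|y_{k+1}-d_k\|\le\|y_k\|$. The iterates are therefore bounded independently of $N$. By (\ref{sub}), $\|y_{k+1}\|^2\le\|y_k\|^2+2\langle d_k,Jy_{k+1}\rangle$. Define $x^N(t)=x_{k+1}$ for $t\in I_k$. Summation gives, uniformly in $n$,
\begin{equation}\label{slow}
\|y_n\|^2\le2\int_0^{t_n}\langle\xi,J(x^N-u)\rangle\,dt+o(1).
\end{equation}
Fix $z\in C$. Since $t\mapsto T_tz$ is uniformly continuous, $\|x_{k+1}-T_tz\|\le\|x_k-z\|+o(1)$ uniformly in $k$ and $t\in I_k$. Consequently,
\begin{equation*}
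\int_{I_k}\big(\|x^N-T_tz\|^2-\|x^N-z\|^2\big)\,dt\le h\big(\|x_k-z\|^2-\|x_{k+1}-z\|^2\big)+o(h).
\end{equation*}
The first term on the right telescopes, so (\ref{fast}) holds. Now (b) follows from (\ref{avg}) and (\ref{slow}).

\textbf{Step 5.} We prove (c). Write $x=x^\varepsilon$. Since $0\in A(t)u(t)$, accretivity gives
\begin{equation}\label{slowc}
\frac d{dt}\|x-u\|^2\le2\langle\xi,J(x-u)\rangle .
\end{equation}
In particular, the curves $x^\varepsilon$ are uniformly bounded. Fix $z\in X$ and put $\zeta(t)=T_tz$, so that $z-\zeta(t)\in A(t)\zeta(t)$. By (\ref{sub}) and accretivity,
\begin{align*}
\|x-\zeta\|^2-\|x-z\|^2&\le2\langle z-\zeta,J(x-\zeta)\rangle\le-2\varepsilon\langle x',J(x-\zeta)\rangle\\
&=-\varepsilon\frac d{dt}\|x-\zeta\|^2-2\varepsilon\langle\zeta',J(x-\zeta)\rangle .
\end{align*}
The integral of the last expression over any interval is $O(\varepsilon)$. Thus (\ref{fast}) holds along every sequence $\varepsilon_N\downarrow0$, and (c) follows from (\ref{avg}) and (\ref{slowc}).
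\end{proof}

The example in Theorem \ref{main}(b) depends on $N$. If the norm is not smooth, a single family already destroys convergence.

\begin{theorem}\label{nonsmooth}
Suppose that $X$ is not smooth. There is a family of nonexpansive mappings $T_t:X\to X$, Lipschitz in $t$ uniformly on $X$, which satisfies \textup{(C1)} with $g=1/2$ and an affine curve $u$, and for which the process (\ref{adia}) satisfies
\begin{equation*}
\|x_N-u(1)\|\to\tfrac12,\qquad\|x_N-x_{N-1}\|\to1\qquad\text{as }N=4^i\to\infty .
\end{equation*}
\end{theorem}

\begin{proof}
Let $a=b$ be a unit vector with two distinct norming functionals $a^*$ and $b^*$. In the notation of (\ref{Upsi}), $f(a)=1$, $e(a)=0$ and $e\ne0$. So we can choose $\xi\in X$ with $f(\xi)=0$ and $e(\xi)=1$. Put $h_i=4^{-i}$ and
\begin{equation*}
\psi_t(s)=\sum_{i\ge1}\max\big\{0,\tfrac12h_i-|s-h_i|\big\}\cos(\pi t/h_i),\qquad T_tx=U_{\psi_t}(x+t\xi)-t\xi .
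\end{equation*}
The summands have disjoint supports in $s$. Hence $\psi_t$ is $1$-Lipschitz, $\psi_t(0)=0$, and $\sup|\psi_t-\psi_{t'}|\le\frac\pi2|t-t'|$. By Lemma \ref{maps}, the family has the stated regularity and satisfies (C1) with $u(t)=-t\xi$.

For $N=4^i$ we have $\psi_{k/N}(1/N)=(-1)^k/(2N)$. Induction gives
\begin{equation*}
x_k-u(k/N)=(-1)^k\frac{k-1}{2N}\,a+\frac1N\,\xi,\qquad1\le k\le N,
\end{equation*}
and both limits follow.
\end{proof}

We record three consequences. Let $W_X(N)$ be the supremum of the error $\max_k\|x_k-u(k/N)\|$ over the families in Theorem \ref{main} with $L=6$ and $g=1/2$. Let $H_X(\alpha,\varepsilon)$ be the supremum of $\limsup_n\|x_n-x^*\|$ over the data in Theorem \ref{anch} with $g=1/2$.

\begin{corollary}
The following are equivalent:
\begin{itemize}
\item[(i)] $X$ is uniformly smooth;
\item[(ii)] $W_X(N)\to0$ as $N\to\infty$;
\item[(iii)] $H_X(\alpha,\varepsilon)\to0$ as $(\alpha,\varepsilon)\to(0,0)$, with no restriction on $\varepsilon/\alpha$.
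\end{itemize}
If $X$ is not uniformly smooth and $\alpha_i,\varepsilon_i\to0$, then $H_X(\alpha_i,\varepsilon_i)\to0$ if and only if $\varepsilon_i/\alpha_i\to0$.
\end{corollary}

\begin{proof}
As $\varepsilon\downarrow0$ we have $\delta_\varepsilon\downarrow0$, so $\E_X(\varepsilon)$ decreases to $\lim_{\delta\to0}\rho_X(\delta)/\delta$. Apply Theorems \ref{main} and \ref{anch}.
\end{proof}

\begin{corollary}
Put $\gamma=1/3$ if $X$ is a Hilbert space or $X=L^p$ with $2\le p<\infty$. Put $\gamma=(p-1)/(2p-1)$ if $X=L^p$ with $1<p\le2$. For $N\ge300$, $0<\alpha\le1$ and $0<\varepsilon\le1/300$,
\begin{equation*}
W_X(N)\asymp N^{-\gamma},\qquad H_X(\alpha,\varepsilon)\asymp\alpha+\min\{\varepsilon/\alpha,\ \varepsilon^{\gamma}\},
\end{equation*}
with constants that depend at most on $p$.
\end{corollary}

\begin{proof}
If $\rho_X(\delta)\asymp\delta^q$, then $\delta_\varepsilon\asymp\varepsilon^{1/(2q-1)}$ and $\E_X(\varepsilon)\asymp\varepsilon^{(q-1)/(2q-1)}$. Now use Lemma \ref{modulus}.
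\end{proof}

\begin{corollary}
A finite-dimensional normed space is smooth if and only if, for every family $\{T_t\}$ as in Theorem \ref{sweep} and every $x_0\in\Fix(T_0)$, the process (\ref{adia}) converges uniformly to a continuous curve.
\end{corollary}

\begin{proof}
A smooth space of finite dimension is uniformly smooth, so Theorem \ref{sweep} gives one implication. Theorem \ref{nonsmooth} gives the other.
\end{proof}

\begin{remark}
We close by comparing these results with earlier ones and noting their scope.
\begin{enumerate}
\item The exponent $1/3$ is a nonlinear effect, and it occurs already in the Euclidean plane. If the mappings in Theorem \ref{main} are affine, then the $U_k$ are linear, $\|(I-U_k)^{-1}\|\le1/g$ and $\|U_{k+1}-U_k\|\le3/N$. The vectors $c_k=(I-U_k)^{-1}d_k$ have size and total variation $O(1/N)$, and $y_{k+1}-c_k=U_k(y_k-c_k)$. So the error is $O(1/N)$ in every Banach space, as in the linear theory \cite{Kato,DKS,AFGG}.

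\item The argument based on (\ref{ratio}), which is Step 1 in the proof of Theorem \ref{anch}, gives no decay when $\varepsilon=\alpha$. In a Hilbert space the true worst-case error is then of order $\alpha^{1/3}$. The ratio bound has the correct order when $\varepsilon\le\alpha^{3/2}$.

\item In a Hilbert space, the upper bounds extend to self-mappings $T$ of a closed convex set $C$. One applies them to $TP_C$. Since $\|x-TP_Cx\|\ge\max\{\|x-P_Cx\|,\|P_Cx-TP_Cx\|\}$, this replaces $g$ by $g/2$.

\item Theorem \ref{sweep}(b) shows that each projection in the catching-up algorithm \cite{Mor,GV} may be replaced by one evaluation of a nonexpansive mapping with the same fixed point set, provided that the family is pointwise continuous and (\ref{AC}) holds. If $K(t)$ is constant and $\sigma>0$, the stationary solutions of (\ref{VI}) in a Hilbert space are exactly the solutions of the hierarchical fixed point problem of \cite{KO}.

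\item If the sets $K(t)$ are subspaces of a Hilbert space and $\sigma=0$, then (\ref{VI}) says that $u'(t)\perp K(t)$, which is parallel transport. Theorem \ref{sweep}(c) is thus a nonlinear counterpart, in uniformly smooth spaces, of the gapless theorems in \cite{AE,AFGG}.

\item The sharp rates are proved only for unique fixed points. We do not determine the optimal rate under the weaker error bound $\|x-T_tx\|\ge g\dist(x,\Fix(T_t))$.
\end{enumerate}
\end{remark}

\end{document}
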